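# Lipschitz Functions Can Need $n$-Point Convexificators on Sets of Dimension Greater than $n-1$

Claude

*Autonomous unpublished manuscript*

We ask how many points a convexificator of a locally Lipschitz function on $\mathbb R^n$ must contain, and on how large a set. For a convex function, the set where at least $k$ points are needed has Hausdorff dimension at most $n-k+1$. Lipschitz functions behave very differently. We show that $n$ points suffice outside a countable set. Yet for every $n\ge3$ there are a Lipschitz function and a compact set of dimension greater than $n-1$ at each point of which every convexificator has at least $n$ points. Among unconstrained local minimizers we obtain the exact answer: for every $2\le k\le n$, the largest dimension of the set where at least $k$ points are needed is $n-1$.

***Keywords**: Convexificator, Dini derivative, Intermediate derivative, Hausdorff dimension.*

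## 1. Introduction

We study the least number of points in a convexificator. Ansari Ardali [2] characterized nonemptiness and boundedness of the KKT multiplier set of a nonsmooth fractional program by means of convexificators. He notes that a single point, the gradient, is available almost everywhere [2, Remark 1.2]. He also shows, with two-point convexificators, that convex hulls cannot be omitted from the multiplier rule [2, Example 2.5]. Since $n+1$ points always suffice, one may ask how often each of the sizes $2,\dots,n+1$ is unavoidable.

The search for small convexificators goes back to Demyanov and Jeyakumar [3] and Jeyakumar and Luc [7]. For convex functions our question is answered by the structure theory of singular sets, due to Zajíček [11] and Alberti [1]: each further point lowers the possible dimension by one. Luiro [9] obtained estimates of this kind for Lipschitz functions having all one-sided directional derivatives.

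For general Lipschitz functions, the published results known to us concern one point only. A one-point convexificator is an intermediate derivative in the sense of Fabian and Preiss [5]. On the line it exists outside a countable set, by a theorem of G. C. Young [10]. In $\mathbb R^n$ it exists outside a $\sigma$-porous set, by a theorem of Zajíček [12]. These results do not distinguish the sizes $2,\dots,n+1$.

Our aim is to show that the graded behavior of convex functions is replaced by a single jump. The table concerns the set where at least $k$ points are needed. Its entries are the largest Hausdorff dimensions that can occur.

| | $2\le k\le n$ | $k=n+1$ |
|---|---|---|
| Convex functions (known) | $n-k+1$ | $0$ (countable) |
| Local minimizers of Lipschitz functions | exactly $n-1$ | $0$ (countable) |
| All points, Lipschitz functions, $n\ge3$ | more than $n-1$ | $0$ (countable) |

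The main work lies in the case $k=n$, where linearity must fail in every two-dimensional plane at once. Below dimension $n-1$, we construct a set whose secants avoid a direction in each plane. Above dimension $n-1$ this is impossible. Instead we arrange that each plane contains directions in which all secants have nearly prescribed slopes, and that these slopes fit no linear function.

Both constructions use random arithmetic progressions of high rank. Lattice-like sets with many exceptional projections go back to Kaufman and Mattila [8]. Our way of extracting independent events adapts the argument of Zyablov and Pinsker [13] for random linear codes.

Section 2 collects definitions and elementary facts. Section 3 contains the upper bounds, the two constructions, and an example concerning the semi-regular convexificators used in [2].

## 2. Preliminaries

Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Dini derivatives
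$$\varphi^-(x;v)=\liminf_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t,\qquad \varphi^+(x;v)=\limsup_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t$$
are positively homogeneous and Lipschitz in $v$. Following [7] and [4], a closed set $A\subset\mathbb R^n$ is called

- an *upper convexificator* at $x$ if $\varphi^-(x;v)\le\sup_{\xi\in A}\langle\xi,v\rangle$ for all $v$;
- a *convexificator* at $x$ if, in addition, $\varphi^+(x;v)\ge\inf_{\xi\in A}\langle\xi,v\rangle$ for all $v$;
- an *upper semi-regular convexificator* at $x$ if $\varphi^+(x;v)\le\sup_{\xi\in A}\langle\xi,v\rangle$ for all $v$.

We write $\kappa(\varphi,x)$ for the least cardinality of a convexificator at $x$. With
$$W_x(v)=\max\{\varphi^-(x;v),\,-\varphi^+(x;-v)\},$$
the set $A$ is a convexificator exactly when $W_x(v)\le\sup_{\xi\in A}\langle\xi,v\rangle$ for all $v$. A *plane* is a two-dimensional linear subspace.

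**Lemma 2.1.**

(i) Always $\kappa(\varphi,x)\le n+1$. If $W_x(v)+W_x(-v)\le0$ for some unit vector $v$, then $\kappa(\varphi,x)\le n$.

(ii) Suppose that an upper convexificator at $x$ has affine dimension at most $n-2$, as happens if it has fewer than $n$ points. Then there are a plane $V$ and $\xi\in V$ with $\varphi^-(x;z)\le\langle\xi,z\rangle$ for all $z\in V$.

**Proof.** (i) Let $\ell$ be a Lipschitz constant of $W_x$. For the first claim, take the vertices of a simplex containing the ball of radius $\ell$ about $0$. For the second, choose $\alpha\in[W_x(v),-W_x(-v)]$. Then $W_x(tv+z)\le\alpha t+\ell|z|$ for $t\in\mathbb R$ and $z\perp v$. Take the $n$ vertices of a simplex in $v^\perp$ containing the ball of radius $\ell$, and translate them by $\alpha v$.

(ii) The support function is linear on any plane orthogonal to all differences of points of the convexificator. ∎

**Remark 2.2.** If $\varphi$ is convex, then $\kappa(\varphi,x)=1+\dim\partial\varphi(x)$, so the first row of the table follows from [1, 11]. For a fractional objective $\varphi=f/g$ with $f,g$ locally Lipschitz and $g>0$, we have
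$$\varphi^\pm(\bar x;\cdot)=g(\bar x)^{-1}\,(f-\varphi(\bar x)g)^\pm(\bar x;\cdot).$$
Thus $\kappa(\varphi,\bar x)$ is also the least size for the function $f-\varphi(\bar x)g$ used in [2].

We shall use three standard facts.

**Nets.** For small $\delta>0$, fix a family $\mathcal V$ of at most $\delta^{-2n}$ planes such that every plane is within $\delta$ of a member of $\mathcal V$. Distance here is the operator norm of the difference of the orthogonal projections.

**Integer vectors.** Let $B=\mathbb Z^r\cap[-M,M]^r$. A $j$-dimensional subspace contains at most $(2M+1)^j$ points of $B$, since it projects injectively onto some $j$ coordinates. A point of $B$ outside the span of $j$ points of $B$ has distance at least $(rM)^{-j}$ from that span, since a nonzero integer Gram determinant is at least $1$.

**Self-similar sets.** Let $0<\delta\le1/4$. Let $P\subset\mathbb R^n$ be finite, with diameter at most $3$ and mutual distances greater than $8\delta$. Put
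$$K(P)=\Big\{\sum_{j\ge0}\delta^jx_j:\ x_j\in P\Big\}.$$
This set is compact, expansions are unique, and $\dim_HK(P)=\log\#P/\log(1/\delta)$ by [6]. If the expansions of $X,X'\in K(P)$ first differ at place $j$, then
$$\big|\delta^{-j}(X'-X)-(x_j'-x_j)\big|\le4\delta.\tag{1}$$

## 3. Main Results

We begin with the upper bounds. Their proofs follow the classical pattern of Young's theorem.

**Theorem 3.1.** Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz.

(i) The set where $\kappa(\varphi,x)=n+1$ is countable.

(ii) Consider the points $x$ where $\varphi^-(x;\cdot)$ has a linear minorant, which include all local minimizers. Those with $\kappa(\varphi,x)\ge2$ lie on countably many Lipschitz hypersurfaces.

**Proof.** (i) Suppose the set is uncountable. By Lemma 2.1, for some $\varepsilon>0$ uncountably many $x$ satisfy $W_x(v)+W_x(-v)>4\varepsilon$ for all unit $v$. For each such $x$, the Lipschitz property and compactness of the sphere give $\rho>0$ with
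$$\varphi^-(x;v)-\varepsilon\le\frac{\varphi(x+tv)-\varphi(x)}t\le\varphi^+(x;v)+\varepsilon\qquad(|v|=1,\ 0<t<\rho).$$
One $\rho$ serves for uncountably many $x$. By separability, two of them, $x$ and $y=x+tv$ with $|v|=1$, satisfy $0<t<\rho$ and $|\varphi^\pm(x;\cdot)-\varphi^\pm(y;\cdot)|\le\varepsilon$ on the sphere.

Put $\alpha=(\varphi(y)-\varphi(x))/t$. The displayed inequalities at $x$ and at $y$ give $\alpha\ge W_x(v)-2\varepsilon$ and $-\alpha\ge W_x(-v)-2\varepsilon$. Adding them gives a contradiction.

(ii) If $\varphi^-(x;\cdot)$ equals its minorant $\langle\xi,\cdot\rangle$, then $\{\xi\}$ is a convexificator. Otherwise $\varphi^-(x;v)+\varphi^-(x;-v)>0$ for some rational vector $v$. Hence, for some $\alpha\in\mathbb Q$ and $m\in\mathbb N$,
$$\varphi(x+tv)-\varphi(x)\ge\alpha t+|t|/m\qquad(|t|\le1/m).$$
Fix $v,\alpha,m$. Let $x$ and $x+tv+z$, with $z\perp v$, be two such points in a small ball, near which $\varphi$ is $\ell$-Lipschitz. Applying the inequality at both points and adding gives $|t|\le m\ell|z|$. So these points lie on a Lipschitz graph over $v^\perp$. ∎

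Both constructions rest on the following lemma. It gives a set of nearly the size predicted by volume whose differences avoid many members of each of many families.

**Lemma 3.2.** Fix $\sigma>s>0$ and $\eta>0$, and let $\delta$ be sufficiently small in terms of $n,\sigma,s,\eta$. Let $E\subset\mathbb R^n$ be a Borel set of volume at most $\delta^\sigma$. For each $V\in\mathcal V$, let $(T_{V,i})_{i\in I_V}$ be a nonempty finite family of Borel sets of volume at most $\delta^\sigma$. Assume that each point outside $E$ belongs to at most $\delta^\eta\#I_V$ members of this family.

Then the unit ball contains a finite set $Y$ with $\#Y\ge\delta^{-s}$ whose nonzero differences miss $E$ and, for every $V$, miss at least half of the sets $T_{V,i}$.

**Proof.** Put $\theta=(\sigma-s)/2$ and choose an integer $k$ with $k\theta>2n$. Choose $r$ so large that $M=\lceil\delta^{-s/r}\rceil$ satisfies
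$$M^n\le\delta^{-\theta/2},\qquad(2M+1)^k\le\delta^{-\eta}/4$$
for small $\delta$. Let $w_1,\dots,w_r$ be independent and uniform in $[0,1]^n$, and put
$$y(d)=\frac1{rM\sqrt n}\sum_{j=1}^r d_jw_j,\qquad Y=\{y(d):d\in\{0,\dots,M\}^r\}.$$
Almost surely $\#Y=(M+1)^r$, and the nonzero differences are the $y(d)$ with $d\in B\setminus\{0\}$.

If $d^1,\dots,d^j\in B$ are linearly independent, some $j\times j$ minor is a nonzero integer. Hence the joint density of the $y(d^i)$ is at most $(CM^n)^j$, with $C$ independent of $\delta$. Also $\#B\cdot CM^n\delta^\sigma\le\delta^\theta$ for small $\delta$. In particular, a nonzero difference lies in $E$ with probability at most $\delta^\theta$.

Fix $V$ and write $J=\#I_V$. Let $N$ count the sequences $(i_1,d^1),\dots,(i_k,d^k)$ in which the $d^j\in B$ are linearly independent and $y(d^j)\in T_{V,i_j}$. Then $\mathbb EN\le(J\delta^\theta)^k$.

Suppose that $E$ is missed but more than half of the $T_{V,i}$ are hit. The span of fewer than $k$ vectors contains at most $(2M+1)^k$ points of $B$, and its nonzero points account for at most $J/4$ of the sets that are hit. Thus there are at least $J/4$ choices at each step, and $N\ge(J/4)^k$. By Markov's inequality, this has probability at most $(4\delta^\theta)^k$.

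The total probability of failure is at most $\delta^\theta+\delta^{-2n}(4\delta^\theta)^k$, which tends to $0$. ∎

The bound in Theorem 3.1(ii) cannot be improved even when $n$ points are demanded.

**Theorem 3.3.** For every $n\ge2$ there is a $1$-Lipschitz function on $\mathbb R^n$ with a set of global minimizers, of Hausdorff dimension $n-1$, at each point of which every upper convexificator has affine dimension at least $n-1$.

**Proof.** Fix $0<s<\sigma<n-1$, and put $J=\lceil\delta^{-1/(2n)}\rceil$. In each $V\in\mathcal V$ choose unit vectors $e$ spanning $J$ equally spaced lines. Let
$$T_{V,e}=\{z:|z|\le2,\ \operatorname{dist}(z,\mathbb Re)\le20\delta\},\qquad E=\{z:|z|\le\delta^{1-1/n}\}.$$
All these sets have volume $O(\delta^{n-1})$. A point in two tubes of the same family has norm $O(J\delta)$, so it lies in $E$. Lemma 3.2 therefore applies with $\eta=1/(2n)$. It gives a $\delta^{1-1/n}$-separated set $Y$, and $K=K(Y)$ has dimension at least $s$.

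Let $V_0$ be any plane. Choose $V\in\mathcal V$ within $\delta$ of it, and a tube $T_{V,e}$ missed by the nonzero differences of $Y$. By (1), every $z\in K-K$ satisfies $\operatorname{dist}(z,\mathbb Re)\ge5\delta|z|$. Choose a unit vector $u\in V_0$ with $|u-e|\le2\delta$. Then $\operatorname{dist}(z,\mathbb Ru)\ge3\delta|z|$, and consequently
$$\operatorname{dist}(X+tu,K)\ge3\delta|t|\qquad(X\in K,\ t\in\mathbb R).$$
For $\varphi=\operatorname{dist}(\cdot,K)$, both $\varphi^-(X;u)$ and $\varphi^-(X;-u)$ are positive. Since $V_0$ is arbitrary, Lemma 2.1(ii) gives the required property on $K$.

Finally, take such sets $K_j$ with $s\uparrow n-1$. Place similar copies of them in disjoint closed balls that accumulate only at a point outside all the balls. The distance to their union agrees near each copy with the distance to that copy, so it has the required property on the union. The union has dimension at least $n-1$, and at most $n-1$ by Theorem 3.1(ii). ∎

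To pass beyond dimension $n-1$, we add a second progression which contains many multiples of suitable vectors close to each plane. From now on $n\ge3$, and
$$a=\frac1{20n^2},\qquad\gamma=2na=\frac1{10n},\qquad k=\frac{10n}a,\qquad s_1=n-2+na.$$
We choose a large integer $r=r(n)$, and then a small $\delta$. Put
$$L=\big\lfloor\delta^{-(s_1-a)/r}\big\rfloor,\qquad Q=\big\lfloor\delta^{-a/r}\big\rfloor,\qquad M=LQ,\qquad R=\delta^{-\gamma/r}.$$
Then $2\le R\le M\le\delta^{-n/r}$, and $B=\mathbb Z^r\cap[-M,M]^r$ has cardinality comparable to $\delta^{-s_1}$.

Constants $C,c>0$ may depend on $n$ and $r$. The symbol $\Theta$ denotes a quantity at most $CM^{C'}$, where **$C'$ depends only on $n$**. We take $r$ so large that each of the finitely many such bounds below is less than $\delta^{-a/4}$ for small $\delta$.

Call $p\in\mathbb R^r$ *simple* if $\|p\|_\infty\le RM$ and $qp\in\mathbb Z^r$ for some integer $1\le q\le R$. All points of $B$ are simple. The number of simple points is at most
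$$R(3R^2M)^r\le C\delta^{-s_1-3\gamma}.\tag{2}$$
For a linear map $\Psi:\mathbb R^r\to\mathbb R^n$ and a vector $v$ with $\Psi v\ne0$, put
$$U(v)=\{z\in\mathbb R^n:|z|\le3,\ \operatorname{dist}(z,\mathbb R\Psi v)\le20\delta\}.$$

**Lemma 3.4.** There is a linear map $\Psi:\mathbb R^r\to\mathbb R^n$ with the following properties.

(a) $|\Psi b|\le1$ for $b\in B$, and $|\Psi p|>2\delta^{1-\gamma}$ for every nonzero simple $p$.

(b) For each $V\in\mathcal V$ there is a set $D_V\subset\mathbb Z^r\cap[-L,L]^r$ of at least $\delta^{-a/2}$ vectors $v$ satisfying $|\Psi v|\ge\delta^a$ and $\operatorname{dist}(\Psi v,V)\le\delta^{1+a}$.

(c) For each $V\in\mathcal V$ and $y\in\mathbb R^n$, all but at most $\delta^{-a/4}$ vectors $v\in D_V$ have this property: whenever $b\in B$ and $y-\Psi b\in U(v)$, the line $b+\mathbb Rv$ contains a simple point $p$ with $|\Psi p-y|\le2\delta^{1-\gamma}$.

**Proof.** Let $\Psi=cG/M$, where $G$ has independent standard Gaussian entries. Choose $c$ so that $|\Psi b|\le1$ on $B$ with probability at least $1/2$. We show that this event occurs together with a failure of (a), (b) or (c) only with probability $o(1)$ as $\delta\to0$.

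The distance bound for integer vectors gives the following fact.

(∗) If $Z$ is spanned by at most $2k$ points of $B$ and $v\in B\setminus Z$, then, conditionally on $\Psi|_Z$, the vector $\Psi v$ has density at most $\Theta$.

*Property (a).* A nonzero simple point has norm at least $1/R$, so its image has density at most $\Theta$. By (2), the probability of a violation is at most $\Theta\delta^{\,n-s_1-(n+3)\gamma}=o(1)$.

*Property (b).* Project $\Psi(\{0,\dots,L\}^r)$ onto $V^\perp$, and divide the unit ball there into $C\delta^{-(n-2)(1+a)}$ pieces of diameter at most $\delta^{1+a}$. Note that $s_1-a=(n-2)(1+a)+a$. By the pigeonhole principle and taking differences, at least $c\delta^{-a}$ integer vectors $v\in[-L,L]^r$ satisfy $\operatorname{dist}(\Psi v,V)\le\delta^{1+a}$.

Those which also satisfy $|\Psi v|<\delta^a$ have images in a set of volume $C\delta^{(n-2)(1+a)+2a}$. By (∗), the expected number of linearly independent $k$-tuples of them is at most $(\Theta\delta^a)^k\le\delta^{5n}$. So, with probability $1-o(1)$, for every $V$ they span a space of dimension less than $k$, and there are at most $\Theta$ of them. Removing them leaves $D_V$.

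*Property (c).* Suppose that it fails for $V$ and $y$. Then $|y|\le4$. Choose $y_0$ within $\delta$ of $y$ from a fixed net of $C\delta^{-n}$ points.

There are more than $(2M+1)^{2k}$ offending vectors. We can therefore choose offending vectors $v_1,\dots,v_k$, with witnesses $b_1,\dots,b_k\in B$, such that
$$v_j\notin Z_{j-1}:=\operatorname{span}\{v_i,b_i:i<j\}.$$
Each pair $(v,b)=(v_j,b_j)$ satisfies
$$0<|\Psi v|\le1,\quad|\Psi b|\le1,\quad\operatorname{dist}(\Psi v,V)\le\delta,\quad\operatorname{dist}(y_0,\Psi b+\mathbb R\Psi v)\le21\delta,\tag{3}$$
and is of one of three types:

- I. The line $b+\mathbb Rv$ misses $Z_{j-1}$.
- II. It meets $Z_{j-1}$ at a simple point $p$, and $|\Psi p-y_0|>\delta^{1-\gamma}$.
- III. It meets $Z_{j-1}$ at a point $p$ that is not simple.

We estimate the expected number of such sequences of pairs in $B\times B$, for fixed $V$ and $y_0$. Fix the first $j-1$ pairs and condition on $\Psi|_{Z_{j-1}}$. This determines whether those pairs meet the requirements. We now count the possible $j$th pairs.

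*Type I.* Here $b\notin Z_{j-1}+\mathbb Rv$. By (3), $\Psi v$ lies in a set of volume $C\delta^{n-2}$. Given $\Psi v$, the point $\Psi b$ lies in a set of volume $C\delta^{n-1}$. Using (∗) twice, the expected number of pairs is at most
$$\Theta(\#B)^2\delta^{2n-3}\le\Theta\delta^{1-2na}\le\Theta\delta^{na}.$$

*Type II.* Given $v$, there are at most $\Theta$ choices for $b\in Z_{j-1}+\mathbb Rv$. The vector $u=y_0-\Psi p$ is determined by the conditioning. Since $|u|>\delta^{1-\gamma}$ and $\operatorname{dist}(u,\mathbb R\Psi v)\le21\delta$, we have $\operatorname{dist}(\Psi v,\mathbb Ru)\le21\delta^\gamma$. Together with (3), this confines $\Psi v$ to a set of volume $C\delta^{n-2+\gamma}$. The expected number of pairs is at most
$$\Theta\,\#B\,\delta^{n-2+\gamma}\le\Theta\delta^{na}.$$

*Type III.* Express $p$ in a fixed basis of $Z_{j-1}$ chosen among the preceding $v_i,b_i$. By Cramer's rule, its coefficients are quotients of integers of size at most $\Theta$, with a common denominator. So there are at most $\Theta$ possibilities for $p$, and the least $q\ge1$ with $qp\in\mathbb Z^r$ is at most $\Theta$. We claim that, for each such $p$,
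$$\#\{v\in B\setminus\{0\}:(p+\mathbb Rv)\cap B\ne\emptyset\}\le\Theta\delta^\gamma\,\#B.\tag{4}$$

Suppose first that $q>R$. Let $b\in B$ lie on the line, and write $v$ as an integer multiple of a primitive integer vector $v^0$. Then $q(b-p)=mv^0$ for an integer $m$, and $\gcd(m,q)=1$ by the minimality of $q$. Hence $v$ is congruent modulo $q$ to a multiple of $qp$. This leaves at most $q(3M/R)^r$ vectors.

Otherwise $\|p\|_\infty>RM$. Choose a coordinate $i$ with $|p^{(i)}|=\|p\|_\infty$. Since $v$ is parallel to $p-b$, every coordinate $l$ satisfies
$$\Big|\frac{v^{(l)}}{v^{(i)}}-\frac{p^{(l)}}{p^{(i)}}\Big|\le\frac{2M}{|p^{(i)}-b^{(i)}|}\le\frac4R.$$
This leaves at most $(2M+1)(9M/R)^{r-1}$ vectors. As $R^{-r}=\delta^\gamma$, (4) follows in both cases.

Given $p$ and $v$, there are at most $2M+1$ choices of $b$. By (∗), condition (3) has probability at most $\Theta\delta^{n-2}$. So the expected number of pairs of type III is also at most $\Theta\delta^{na}$.

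The three bounds sum to at most $\delta^{a/2}$. By induction on $j$, the expected number of sequences is at most $\delta^{ak/2}=\delta^{5n}$. There are at most $C\delta^{-3n}$ choices of $(V,y_0)$, which completes the proof. ∎

We can now prove the main result.

**Theorem 3.5.** For every $n\ge3$ there are a Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ and a compact set $K$ with $\dim_HK>n-1$ such that every upper convexificator of $\varphi$ at every point of $K$ has affine dimension at least $n-1$. In particular, $\kappa(\varphi,\cdot)\ge n$ on $K$, with equality outside a countable set.

**Proof.** Take $\Psi$ and $D_V$ from Lemma 3.4.

*Step 1: the digit set.* For $v\in D_V$, put $T_v=\Psi(B)+U(v)$. Let $U^*(v)$ be defined like $U(v)$, with $|z|\le4$ in place of $|z|\le3$. Each point $\Psi b+u$ of $T_v$ has the $Q$ representations
$$\Psi(b+jv)+(u-j\Psi v),\qquad1\le j\le Q.$$
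Since $jv\in B$, we have $b+jv\in[-2M,2M]^r$ and $u-j\Psi v\in U^*(v)$. Therefore
$$\operatorname{vol}T_v\le\frac{(4M+1)^r\operatorname{vol}U^*(v)}Q\le C\delta^{\,n-1-s_1+a/r}.\tag{5}$$
The factor $1/Q$ is what carries the dimension above $n-1$.

Let $E$ be the set of points within $2\delta^{1-\gamma}$ of the image of a simple point. By (2), $\operatorname{vol}E\le C\delta^{\,n-s_1-(n+3)\gamma}$, and $(n+3)\gamma\le1/5$. By Lemma 3.4(b) and (c), a point outside $E$ lies in $T_v$ for at most $\delta^{a/4}\#D_V$ vectors $v\in D_V$. Apply Lemma 3.2 with
$$\sigma=n-1-s_1+\frac a{2r},\qquad s=n-1-s_1+\frac a{3r},\qquad\eta=\frac a4,$$
and put
$$P=\Psi(\{0,\dots,M\}^r)+Y.$$

The nonzero differences of $Y$ miss $E$. Together with Lemma 3.4(a), this shows that different pairs $(b,y)$ give points $\Psi b+y$ at distance greater than $2\delta^{1-\gamma}$. The diameter of $P$ is at most $3$. Thus $K=K(P)$ satisfies, for small $\delta$,
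$$\dim_HK\ge\frac{\log(M^r\delta^{-s})}{\log(1/\delta)}\ge n-1+\frac a{4r}.$$

*Step 2: good vectors.* Call $v\in D_V$ *good* if the nonzero differences of $Y$ miss $T_v$ and $v$ has the property in Lemma 3.4(c) for $y=0$. Each $D_V$ contains at least $\frac12\delta^{-a/2}-\delta^{-a/4}>(2M+1)^k$ good vectors, hence $k$ linearly independent ones.

Let $x=\Psi b+y$ and $x'=\Psi b'+y'$ be distinct points of $P$, let $v$ be good, and suppose that $x'-x\in U(v)$. Then $y'-y\in T_v$, so $y'=y$. The line $b'-b+\mathbb Rv$ consequently contains a simple point $p$ with $|\Psi p|\le2\delta^{1-\gamma}$. By Lemma 3.4(a), $p=0$. We conclude that
$$b'-b=\theta v,\qquad x'-x=\theta\Psi v,\qquad|x'-x|\ge\delta^{2a}\tag{6}$$
for some real $\theta$. The last inequality holds because $|\theta|\ge1/M$ and $|\Psi v|\ge\delta^a$.

*Step 3: slopes that fit no linear function.* We claim that there is a linear functional $\tau$ on $\mathbb R^r$, with $|\tau|\le1$ on $B$, such that no $V\in\mathcal V$ and $\xi\in\mathbb R^n$ satisfy
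$$|\tau(v)-\langle\xi,\Psi v\rangle|\le2\delta^{1/2}\quad\text{for all good }v\in D_V.\tag{7}$$

Take $\tau=c\langle g,\cdot\rangle/M$, with $g$ a standard Gaussian vector. For suitable $c$, the bound on $B$ holds with probability at least $1/2$. For each $V$, fix $k$ linearly independent good vectors. Among their images choose a basis of maximal volume for the span of those images. It has at most $n$ members, and every other image has coefficients in $[-1,1]$ in this basis.

If (7) holds, the values of $\tau$ on the vectors giving this basis determine its values on the remaining vectors to within $2(n+1)\delta^{1/2}$. There are at least $k-n$ remaining vectors. Successive conditioning, as in (∗), bounds the probability by $(\Theta\delta^{1/2})^{k-n}=o(\delta^{2n})$. Summing over $V$ proves the claim.

*Step 4: the function.* Define $F$ on $K$ by
$$F\Big(\sum_j\delta^j(\Psi b_j+y_j)\Big)=\sum_j\delta^j\tau(b_j).$$
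By (1) and the separation of $P$, the function $F$ is Lipschitz. For good $v$ put $\lambda_v=\tau(v)\Psi v/|\Psi v|^2$, so that $|\lambda_v|\le\delta^{-a}$.

Let $X,X'\in K$ be distinct and put $z=X'-X$. We claim that
$$\operatorname{dist}(z,\mathbb R\Psi v)\le4\delta|z|\quad\Longrightarrow\quad|F(X')-F(X)-\langle\lambda_v,z\rangle|\le\delta^{1/2}|z|.\tag{8}$$
By scaling, we may assume that the first digits $x=\Psi b+y$ and $x'=\Psi b'+y'$ differ. Then (1) gives $x'-x\in U(v)$. By (6), $\tau(b'-b)=\langle\lambda_v,x'-x\rangle$ and $|z|\ge\delta^{2a}/2$. The later digits contribute an error of at most $2\delta+4\delta^{1-a}$. This is at most $12\delta^{1-3a}|z|$, which proves (8).

Choose $\Gamma$ with $\Gamma\delta\ge\operatorname{Lip}F+\delta^{-a}$, and set
$$\omega(z)=\max_{v\text{ good}}\Big\{\langle\lambda_v,z\rangle-\delta^{1/2}|z|-\Gamma\big(\operatorname{dist}(z,\mathbb R\Psi v)-3\delta|z|\big)_+\Big\}.$$
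The maximum runs over the finitely many good vectors of all the $D_V$, so $\omega$ is Lipschitz and positively homogeneous. Moreover,
$$\omega(X'-X)\le F(X')-F(X)\qquad(X,X'\in K).$$
Indeed, for each $v$ either (8) applies or the penalty term is at least $\Gamma\delta|X'-X|$. It follows that
$$\varphi(x)=\max_{X\in K}\{F(X)+\omega(x-X)\}$$
is Lipschitz and agrees with $F$ on $K$. Hence
$$\varphi^-(X;z)\ge\omega(z)\qquad(X\in K,\ z\in\mathbb R^n).\tag{9}$$

*Step 5: conclusion.* Suppose that an upper convexificator at some $X\in K$ has affine dimension at most $n-2$. By Lemma 2.1(ii) and (9), there are a plane $V_0$ and $\xi\in V_0$ with $\omega\le\langle\xi,\cdot\rangle$ on $V_0$. Choose $V\in\mathcal V$ within $\delta$ of $V_0$.

Let $v\in D_V$ be good, and let $z$ be the orthogonal projection of $\Psi v$ onto $V_0$. By Lemma 3.4(b),
$$|z-\Psi v|\le2\delta|\Psi v|\le3\delta|z|.$$
So the penalty belonging to $v$ vanishes at both $z$ and $-z$. As $|z|\le1$, we obtain $|\langle\lambda_v-\xi,z\rangle|\le\delta^{1/2}$. Also $\langle\xi,z\rangle=\langle\xi,\Psi v\rangle$ and
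$$|\langle\lambda_v,z\rangle-\tau(v)|\le2\delta^{1-a}\le\delta^{1/2}.$$
Thus (7) holds, contrary to Step 3. The final assertion of the theorem follows from Theorem 3.1(i). ∎

Theorem 3.1 fails for the upper semi-regular convexificators used in [2], even at global minimizers.

**Example 3.6.** Let $S\subset[0,1]$ consist of the numbers having a base-$4$ expansion whose digits at the places $1,4,9,\dots$ vanish. Then $S$ is compact and $\dim_HS^n=n$. For each $\rho=4^{-j^2}$ we have $S\subset4\rho\mathbb Z+[0,\rho]$.

Put $\varphi=\operatorname{dist}(\cdot,S^n)$, and let $x\in S^n$ and $v\ne0$. For $t=2\rho/\|v\|_\infty$, one coordinate of $x+tv$ lies in $4\rho\mathbb Z+[2\rho,3\rho]$. Hence $\varphi(x+tv)\ge\rho$, and $\varphi^+(x;v)\ge\|v\|_\infty/2$.

No upper semi-regular convexificator at $x$ can therefore lie in a hyperplane. So $n+1$ points are needed on a set of dimension $n$. By Theorem 3.1, an ordinary one-point convexificator exists at all points of this set outside a subset of dimension at most $n-1$.

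**Remark 3.7.** The function in Theorem 3.5 can be made nonnegative without changing its Dini derivatives on $K$, by adding a large constant and taking the positive part. It is then an admissible objective for the fractional program of [2], with denominator $1$. The excess over $n-1$ given by our proof is small. We do not determine the largest possible dimension in the last row of the table.
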